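# Attainable Information Bounds for Subsampling Hierarchical Data under Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wang and Sun (2023) bounded the information in subdata under a random intercept model and showed that equal-sized orthogonal arrays, one per group, attain the bound. When the full data contain no such arrays, the bound can be far out of reach and equal allocation can be arbitrarily inefficient. We prove that a data-dependent bound, never larger than theirs, is nearly attained for every full dataset. With $p$ fixed effects and $q$ random effects per group, some subdata of size $n$ reach it in $D$- or $A$-efficiency up to a loss of $4\min\{\sqrt{pq/n},\,p^2q/n\}$. The number of groups, the group sizes, the covariates and the variance components are arbitrary. This order is the best possible in $n$, $p$ and $q$, and the square-root loss already occurs with a single random intercept. A convex program followed by randomized rounding constructs the subdata.

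## 1 Introduction

Subsampling is useful when a dataset is too large to analyze or its responses are costly to collect. Most of its theory concerns independent observations. For example, Wang et al. (2019) proposed information-based optimal subdata selection, and Wang et al. (2021) proposed orthogonal subsampling. Yang et al. (2026) used bounded approximate designs to select subdata and to certify their efficiency. Worst-case guarantees for rounding such designs were obtained by Singh and Xie (2020), Allen-Zhu et al. (2021) and Nikolov et al. (2022), and for Bayesian designs by Dereziński et al. (2020). Lau and Zhou (2022) showed that the loss in $D$- and $A$-efficiency is $O(p/n)$ for $p$ parameters and $n$ selected points.

In hierarchical data, the information in a point depends on which other points of its group are selected. Cheng (1995) and Atkins and Cheng (1999) studied approximate designs with random block effects. Pázman et al. (2022) gave a convex bound for designs with correlated errors, and Watson and Pan (2023) compared combinatorial algorithms. Han and Fu (2023) and Shan et al. (2026) derived asymptotically optimal probabilities for sampling clusters. The closest work is Zhu et al. (2023). For a random intercept model, they proved that subdata forming an equal-sized two-level orthogonal array (OA) in each group are $D$- and $A$-optimal, and they based group-orthogonal subsampling (GOSS) on this result. It applies when every group contains such an array, so that each of the $R$ groups supplies at least $p$ points. They left open the cases of many small groups and of unequal variances.

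In this paper, we prove an optimality theorem that needs no arrays and covers both open cases, as well as random slopes. The bound we use is the natural approximate-design bound in which subsets of a group serve as design points. Our contribution is to determine how closely actual subdata can approach it. Results for independent observations can be applied by treating the random effects as $qR$ extra parameters, but they can be vacuous once $R$ is comparable to $n$. Our guarantee is uniform in $R$. A matching lower bound shows that the rate $O(p/n)$ is false for mixed models.

Section 2 sets out the model and the bound. Section 3 states the optimality results, Section 4 gives the selection algorithm, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 The framework

The full data have $R$ groups, with $C_i$ points in group $i$ and $N=\sum_iC_i$ points in total. Consider the model
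$$y_{ij}=x_{ij}^T\beta+u_{ij}^Ta_i+e_{ij},\qquad x_{ij}\in\mathbb R^p,\quad u_{ij}\in\mathbb R^q,\tag{1}$$
where $p\ge2$, $q\ge1$, and the $x_{ij}$ span $\mathbb R^p$. The random effects $a_i\sim(0,\Sigma_i)$ and the errors $e_{ij}\sim(0,\sigma_{ij}^2)$, with $\sigma_{ij}>0$, are mutually uncorrelated. The *random intercept model* of Zhu et al. (2023) is the case $q=1$, $u_{ij}=1$, $\Sigma_i=\sigma_A^2$ and $\sigma_{ij}^2=\sigma_E^2$, with the first entry of $x_{ij}$ equal to 1.

Subdata $S$ are a subset of the $N$ points, and the desired size is $n\le N$. The generalized least squares (GLS) estimator based on $S$ has covariance $M(S)^{-1}$, where $M(S)=X_S^TV_S^{-1}X_S$ and $V_S$ is the covariance of the selected responses. The $D$- and $A$-criteria maximize
$$\Phi_D(M)=(\det M)^{1/p}\quad\text{and}\quad\Phi_A(M)=p/\operatorname{tr}(M^{-1}).$$
Both are set to zero for singular $M$. They are then continuous, concave and nondecreasing on positive semidefinite matrices, and $\Phi_A\le\Phi_D$.

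Replacing $x_{ij}$ by $x_{ij}/\sigma_{ij}$ and $u_{ij}$ by $\Sigma_i^{1/2}u_{ij}/\sigma_{ij}$, we may take $\Sigma_i=I_q$ and $\sigma_{ij}=1$ without changing $M(S)$. We do so except when discussing the random intercept model. For a *weight vector* $w=(w_1,\dots,w_R)$ with $w_i\in[0,1]^{C_i}$, define $M(w)=\sum_iM_i(w_i)$ by
$$b^TM_i(w_i)b=\min_{a\in\mathbb R^q}\Big\{\sum_jw_{ij}(x_{ij}^Tb+u_{ij}^Ta)^2+\|a\|^2\Big\},\qquad b\in\mathbb R^p.\tag{2}$$
We identify subsets with their indicator vectors. By the Woodbury identity, (2) then agrees with $M(S)$. It also shows that $M_i$ is nondecreasing and concave in the Loewner order $\preceq$. Write $|w|$ for the sum of the entries of $w$. Call group $i$ *fractional* if $w_i\notin\{0,1\}^{C_i}$, and let $f(w)$ be the number of fractional groups.

Maximizing over weight vectors gives a poor bound when $R$ is large. Suppose that the groups are singletons in the random intercept model and that each covariate value occurs many times. Thinly spread weights then earn almost $xx^T/\sigma_E^2$ per unit weight, whereas a selected point earns only $xx^T/(\sigma_E^2+\sigma_A^2)$.

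We therefore average over subsets. A *plan* $\xi$ specifies a probability distribution $\xi_i$ on the subsets $T$ of each group $i$, including the empty set. Put
$$M(\xi)=\sum_i\mathrm E_{\xi_i}M_i(T),\qquad|\xi|=\sum_i\mathrm E_{\xi_i}|T|,\qquad B_\Phi=\max_{|\xi|\le n}\Phi(M(\xi)).\tag{3}$$
We abbreviate the two bounds to $B_D$ and $B_A$. Mixing whole groups with the empty set shows that both are positive.

## 3 Optimality of subdata for linear mixed models

We first compare (3) with the bounds in Theorems 1 and 2 of Zhu et al. (2023), which are the right-hand sides of (4).

**Lemma 1.** *Any random subdata with $\mathrm E|S|\le n$ satisfy $\Phi(\mathrm EM(S))\le B_\Phi$. In the random intercept model with covariates in $[-1,1]$,*
$$B_D^{\,p}\le\frac{Rn^p}{\sigma_E^{2(p-1)}(R\sigma_E^2+n\sigma_A^2)},\qquad\frac p{B_A}\ge\frac{p\sigma_E^2}n+\frac{\sigma_A^2}R.\tag{4}$$
*Equality holds in (4) if each group contains a two-level OA with $n/R$ runs.*

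Thus $B_\Phi$ recovers the optimality of group-orthogonal subdata when they exist. Our main theorem shows that $B_\Phi$ is nearly attained whether or not they exist. Let
$$\varepsilon=\min\Big\{4\sqrt{\frac{pq}n},\ \ \frac{4p^2q}n,\ \ \frac{2(p+qR)}n\Big\}.\tag{5}$$

**Theorem 1.** *For every full dataset under model (1), every $n\le N$, and $\Phi\in\{\Phi_D,\Phi_A\}$,*
$$(1-\varepsilon)B_\Phi\ \le\ \max_{|S|=n}\Phi(M(S))\ \le\ B_\Phi .$$

The third term of (5) is the analogue of the known rate for independent observations in dimension $p+qR$. The first two terms do not involve $R$. They give $\varepsilon\to0$ whenever $n/(pq)\to\infty$, even if there are far more groups than selected points.

Two examples show what is gained over (4). First, Case 1 of the simulations of Zhu et al. (2023) has 50 independent uniform covariates on $[-1,1]$, with $N=1.5\times10^5$ and $R=20$. By Hoeffding's inequality, every point has mean squared covariate at most $3/4$ with probability at least $1-Ne^{-100(5/12)^2}>0.99$. On this event, the proof of Lemma 1 improves the determinant bound by the factor $(3/4)^{50}$. So on the scale of $\Phi_D$, the bound from (4) exceeds the true optimum by more than 32%. For $n=4000$, $B_D$ exceeds it by less than 3.7%.

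Second, suppose that one group contains an OA with $n$ runs and the covariates of the other groups, apart from the intercept, are zero. By Hadamard's inequality, all subdata with equal group sizes then have $D$-efficiency at most $R^{-1+2/p}$.

We next ask whether a better rounding method or a better convex bound could reduce $\varepsilon$. Let $\widetilde B_\Phi\le B_\Phi$ be the maximum of $\Phi$ over the convex hull of $\{M(S):|S|=n\}$. No convex relaxation of this set gives a smaller bound.

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties.*

*(i) For all $p\ge2$, $q\ge1$ and $n\ge p(q+1)$, some full dataset under model (1) satisfies, for both criteria,*
$$\max_{|S|=n}\Phi(M(S))\le\Big(1-c\min\Big\{\sqrt{\frac{pq}n},\frac{p^2q}n\Big\}\Big)\widetilde B_\Phi .$$

*(ii) Let $p$ be odd and let $n\le cp^3$ be a positive multiple of $p-1$. Some full dataset under the random intercept model, with covariates in $[-1,1]$, satisfies*
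$$\max_{|S|=n}\Phi_D(M(S))\le\big(1-c\sqrt{p/n}\big)\widetilde B_D .$$

By Theorems 1 and 2, the worst-case loss has order $\sqrt{pq/n}$ up to $n=p^3q$ and order $p^2q/n$ beyond it. At a slower rate, the whole information matrix of a plan can be matched. This covers every nondecreasing, positively homogeneous criterion, including $E$-optimality.

**Theorem 3.** *For every plan $\xi$ with $|\xi|\le n$ and $M(\xi)\succ0$, some subdata $S$ of size $n$ satisfy*
$$M(S)\succeq\{1-4(pq/n)^{1/3}\}\,M(\xi).$$

## 4 Pooled subsampling

Problem (3) has $\sum_i2^{C_i}$ variables. To reduce it, we use a standard device of approximation schemes: enumerate the small subsets and relax the large ones.

Fix $\eta>0$ and let $h=\lceil q/\eta\rceil$. Group $i$ receives probabilities $\xi_i(T)\ge0$ for $|T|<h$, and a probability $\pi_i$ for one weight vector $t_i/\pi_i$. We solve
$$\begin{aligned}\max\ \ &\Phi\Big(\sum_i\Big[\sum_{|T|<h}\xi_i(T)M_i(T)+\pi_iM_i(t_i/\pi_i)\Big]\Big)\\ \text{s.t. }\ &\pi_i+\sum_T\xi_i(T)=1,\qquad0\le t_{ij}\le\pi_i,\qquad|t_i|\ge h\pi_i,\\&\sum_i\Big[|t_i|+\sum_T|T|\,\xi_i(T)\Big]\le n,\end{aligned}\tag{6}$$
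where $\pi_iM_i(t_i/\pi_i)=0$ if $\pi_i=0$. By (2), this matrix is concave in $(t_i,\pi_i)$, so (6) is a convex program. Algorithm 1 turns its solution into subdata. The tuning constants are given in the proof of Proposition S1.

> **Algorithm 1. Pooled subsampling**
>
> **Input:** covariates, variance components, size $n$, criterion $\Phi$, tolerance $\eta$.
>
> **Output:** subdata $S^*$ of size $n$ and their GLS estimator.
>
> 1. Solve (6), and call the solution $\xi$.
> 2. Replace $\xi$ by a weight vector with few fractional groups. If the first term of (5) is smallest, draw from each $\xi_i$ in turn, pooling the outcomes that are too large or too influential (Lemma S1). Otherwise use averaging and linear elimination (Proposition S1).
> 3. Round the fractional weights one at a time, with an upward bias determined by leverage (Lemma S2).
> 4. While more than $n$ points remain, delete a small group or one point of a large group (Lemma S3). Then add arbitrary points to reach size $n$.

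**Theorem 4.** *Let $\varepsilon+3\eta<1$, and let $B'_\Phi$ be the value of (6). Then $B'_\Phi\ge B_\Phi$, and Algorithm 1 returns exactly $n$ points with*
$$\mathrm E\,\Phi(M(S^*))\ge(1-\varepsilon-3\eta)B'_\Phi\ge(1-\varepsilon-3\eta)\max_{|S|=n}\Phi(M(S)).$$

**Remark 1.** Program (6) has at most $N+R+\sum_i\min\{2^{C_i},(C_i+1)^{q/\eta}\}$ variables. This is polynomial in $N$ for fixed $q/\eta$, and linear in $N$ for bounded groups. Steps 2–4 take a number of arithmetic operations polynomial in this size, $p$ and $q$. If (6) is solved approximately, the first inequality of Theorem 4 holds with the value achieved in place of $B'_\Phi$.

**Remark 2.** Unlike GOSS, the algorithm uses the variance components. For general data this is unavoidable. Take three large groups whose single covariate equals $1$, equals $-1$, and takes the values $\pm\gamma$, respectively, where $0<\gamma<1$. For estimating the slope, the best subdata avoid the third group as $\sigma_A^2\to0$ and use only that group as $\sigma_A^2\to\infty$. Approximate values suffice, however. If the working values of $\Sigma_i$ and $\sigma_{ij}^2$ are within a factor $\nu$ of the true ones, then so is every $M(S)$, and the efficiency falls by a factor of at most $\nu^2$.

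## 5 Concluding remarks

We have shown that an information bound refining that of Zhu et al. (2023) is nearly attained for all hierarchical data, uniformly in the number of groups. We have also determined the order of the worst-case loss and given a construction with a guaranteed efficiency.

Several questions remain. First, solving (6) costs more than running GOSS. The algorithm is therefore suited to expensive responses and to certifying faster methods, and a linear-time version would be valuable. Second, Theorem 2(ii) does not settle the order of the loss in the random intercept model when $n\gg p^3$. Third, we have not shown that the exponent $1/3$ in Theorem 3 is optimal.

## Appendix A. Technical proofs

**Proof of Lemma 1.** The distributions of the intersections of $S$ with the groups form a plan with $M(\xi)=\mathrm EM(S)$ and $|\xi|=\mathrm E|S|$. This proves the first claim.

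For (4), we apply the argument of Zhu et al. (2023) to plans. A set of $m$ points from one group contributes $m/(\sigma_E^2+m\sigma_A^2)$ to the first diagonal entry, and at most $m/\sigma_E^2$ to each other diagonal entry. The former is concave and increasing in $m$. By Jensen's inequality,
$$M(\xi)_{11}\le\frac{Rn}{R\sigma_E^2+n\sigma_A^2},\qquad M(\xi)_{ll}\le\frac n{\sigma_E^2}\quad(l\ge2).$$
Now use $\det M\le\prod_lM_{ll}$ and $(M^{-1})_{ll}\ge1/M_{ll}$. Equal-sized OAs give a diagonal matrix attaining all these bounds. ∎

The proofs of Theorems 1, 3 and 4 rest on three lemmas. For $\eta\ge0$, an *$\eta$-plan* gives each group a finitely supported distribution $\xi_i$ on $[0,1]^{C_i}$ whose fractional support points $\omega$ satisfy $\eta|\omega|\ge q$. The 0-plans are the plans of Section 2. Define $M(\xi)$, $|\xi|$ and $f(\xi)$ by taking expectations, and note that $qf(\xi)\le\eta|\xi|$.

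The first lemma removes the dependence on $R$. Its inverse-matrix potential is in the spirit of the barrier method of Batson et al. (2012) and its online form in Cohen et al. (2016).

**Lemma S1.** *Let $\xi$ be an $\eta$-plan with $\bar M=M(\xi)\succ0$. Let $\tau>0$, $\theta\ge0$ and $\kappa\ge0$, with $\gamma=1-\tau-\theta>0$. There is a random weight vector $w$ such that $M(w)\succ\theta\bar M$ always, and*
$$\mathrm E\{M(w)-\theta\bar M\}^{-1}\preceq\gamma^{-1}\bar M^{-1},\qquad\mathrm Ef(w)\le f(\xi)+\frac{p/\gamma+\kappa|\xi|}\tau,$$
$$\mathrm E|w|=|\xi|,\qquad\kappa\operatorname{Var}|w|\le\tau|\xi|.$$

**Proof.** Let $\bar A_i=\mathrm E_{\xi_i}M_i(\omega)$. For $i=1,\dots,R$ in turn, we construct $w_i$ and a matrix $0\preceq A_i\preceq M_i(w_i)$. Set
$$H_0=\gamma\bar M,\qquad H_i=H_{i-1}-(1-\tau)\bar A_i+A_i .$$

Condition on the first $i-1$ steps, and suppose that $H=H_{i-1}\succ0$. Draw $\omega\sim\xi_i$, and let
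$$s=\operatorname{tr}\{H^{-1}M_i(\omega)\}+\kappa|\omega|,\qquad\bar s=\mathrm Es .$$
Define a pooling event $\mathcal P$ as follows.

- If $\bar s\ge\tau$, it is the sure event.
- If $\bar s<\tau$ and $s\le\tau$ always, it is empty.
- Otherwise, it occurs when $s>\tau$ or an independent coin with success probability $t$ succeeds. The mean $\mathrm E(s\mid\mathcal P)$ is continuous in $t$, exceeds $\tau$ at $t=0$, and equals $\bar s<\tau$ at $t=1$. Choose $t$ so that it equals $\tau$.

In each case $\Pr(\mathcal P)\le\bar s/\tau$. Outside $\mathcal P$, put $(w_i,A_i)=(\omega,M_i(\omega))$. On $\mathcal P$, let $(w_i,A_i)$ be the conditional mean of $(\omega,M_i(\omega))$ given $\mathcal P$. Then $\mathrm Ew_i=\mathrm E\omega$ and $\mathrm EA_i=\bar A_i$, and concavity gives $A_i\preceq M_i(w_i)$.

We claim that $H_i\succ0$, $\mathrm EH_i^{-1}\preceq H^{-1}$ and $\kappa\operatorname{Var}|w_i|\le\tau\mathrm E|\omega|$. If $\bar s\ge\tau$, then $w_i$ is constant and $H_i=H+\tau\bar A_i$, so the claim holds.

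If $\bar s<\tau$, every outcome satisfies $\operatorname{tr}(H^{-1}A_i)+\kappa|w_i|\le\tau$. This gives the variance bound, and also $A_i\preceq\tau H$ and $\bar A_i\preceq\tau H$. Hence $F=H-(1-\tau)\bar A_i$ satisfies $F\succeq(1-\tau)H$ and $A_i\preceq\frac\tau{1-\tau}F$. In particular, $H_i=F+A_i\succ0$. By convexity,
$$(1+x)^{-1}\le1-(1-\tau)x\qquad\text{for }0\le x\le\tau/(1-\tau).$$
Applying this to $F^{-1/2}A_iF^{-1/2}$, and then using $1-x\le(1+x)^{-1}$, we obtain
$$\mathrm EH_i^{-1}\preceq F^{-1}-(1-\tau)F^{-1}\bar A_iF^{-1}\preceq\{F+(1-\tau)\bar A_i\}^{-1}=H^{-1}.$$
This proves the claim.

Unconditionally, therefore, $\mathrm EH_i^{-1}\preceq\gamma^{-1}\bar M^{-1}$ for all $i$. The matrix assertions follow because $H_R=\sum_iA_i-\theta\bar M\preceq M(w)-\theta\bar M$. Summing $\Pr(\mathcal P)\le\bar s/\tau$ over the groups, the expected number of pooled groups is at most
$$\tau^{-1}\Big\{\gamma^{-1}\sum_i\operatorname{tr}(\bar M^{-1}\bar A_i)+\kappa|\xi|\Big\}=\frac{p/\gamma+\kappa|\xi|}\tau.$$
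An unpooled group is fractional only if its draw $\omega$ is, which gives the bound on $\mathrm Ef(w)$. Finally, the conditional mean of $|w_i|$ does not depend on the past. Thus the $|w_i|$ are uncorrelated, and their variances add. ∎

For $Q=0$, the next lemma is a sequential form of the regularized determinantal sampling of Dereziński et al. (2020), applied to the mixed model equations (Henderson, 1975) of the fractional groups. We give a direct proof that allows a shift $Q$.

**Lemma S2.** *Let $w$ be a weight vector with $M(w)\succ Q\succeq0$. There are random subdata $S$ such that $M(S)\succ Q$ always and $\mathrm E\{M(S)-Q\}^{-1}\preceq\{M(w)-Q\}^{-1}$. Moreover, $|S|=|w|+Y+Z$, where $\mathrm EY=0$, $Z\ge0$, and*
$$\mathrm EY^2=\sum_{i,j}w_{ij}(1-w_{ij}),\qquad\mathrm EZ\le p+qf(w)+\operatorname{tr}[Q\{M(w)-Q\}^{-1}].$$

**Proof.** Fix the set $\mathcal F$ of groups that are initially fractional, and let $d=p+qf(w)$. Let $J$ be the $d\times d$ matrix of the following quadratic form in $b$ and $(a_i)_{i\in\mathcal F}$:
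$$b^T\Big\{\sum_{i\notin\mathcal F}M_i(w_i)-Q\Big\}b+\sum_{i\in\mathcal F}\Big\{\sum_jw_{ij}(x_{ij}^Tb+u_{ij}^Ta_i)^2+\|a_i\|^2\Big\}.$$
For fixed vectors $v_{ij}\in\mathbb R^d$, we can write
$$J=J_0+\sum_{i\in\mathcal F}\sum_jw_{ij}v_{ij}v_{ij}^T,\qquad J_0\succeq\operatorname{diag}(-Q,0).\tag{S1}$$
For any weights on $\mathcal F$, the block of $J$ belonging to the $a_i$ is positive definite, and by (2) its Schur complement is $M(w)-Q$. So $J\succ0$ exactly when $M(w)\succ Q$, and the leading block of $J^{-1}$ is then $\{M(w)-Q\}^{-1}$.

Process the fractional entries in a fixed order, updating $J$ each time. For an entry with weight $t$ and vector $v$, let $\ell=v^TJ^{-1}v$ and draw an independent uniform variable $U$ on $[0,1]$. Set the entry to 1 if $U\le t+t(1-t)\ell$, and to 0 otherwise.

If $t\ell\ge1$, the entry surely becomes 1, so $J$ increases. If $t\ell<1$, both outcomes keep $J$ positive definite. Their probabilities are $t\{1+(1-t)\ell\}$ and $(1-t)(1-t\ell)$. By the Sherman–Morrison formula, the respective changes in $J^{-1}$ are
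$$-\frac{1-t}{1+(1-t)\ell}J^{-1}vv^TJ^{-1}\qquad\text{and}\qquad\frac t{1-t\ell}J^{-1}vv^TJ^{-1},$$
so the mean change is zero. Hence $\mathrm EJ^{-1}$ never increases, which proves the matrix assertions.

Let $Y$ be the sum of the independent variables $1\{U\le t\}-t$. Let $Z$ count the entries set to 1 with $U>t$. With $J$ denoting the initial matrix,
$$\mathrm EZ\le\sum_{i\in\mathcal F}\sum_jw_{ij}v_{ij}^TJ^{-1}v_{ij}=d-\operatorname{tr}(J^{-1}J_0)\le d+\operatorname{tr}[Q\{M(w)-Q\}^{-1}].\qquad∎$$

From now on, $g(M)=\operatorname{tr}(WM^{-1})$ for a fixed nonzero $W\succeq0$. The third lemma adapts the greedy deletion argument of Avron and Boutsidis (2013) to groups.

**Lemma S3.** *Let $K\ge1$ and $L=n-q\min\{R,n/K\}-pK>0$. Any subdata $S$ with $M(S)\succ0$ can be changed into subdata $S^*$ of size $n$ with $M(S^*)\succ0$ and*
$$\log g(M(S^*))\le\log g(M(S))+\frac{(|S|-n)_++K-1}L .$$

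**Proof.** Suppose that $|S|>n$, and write $M=M(S)$. Partition $S$ into pieces $T$ with multipliers $\lambda_T>0$ as follows. A group with between 1 and $K$ selected points forms one piece, with multiplier 1. In a group with more than $K$ selected points, each point $j$ is a piece with multiplier $P_{jj}$, where $P$ is the inverse covariance matrix of that group's selected responses. Put $\Delta_T=M-M(S\setminus T)\succeq0$.

Consider a group of the second kind, with $m$ selected points and design matrix $X$. Let $\mathbf e_j$ denote a coordinate vector. The partitioned inverse formula gives $P_{jj}\Delta_{\{j\}}=X^TP\mathbf e_j\mathbf e_j^TPX$. Since $0\prec P\preceq I$ and $I-P$ has rank at most $q$,
$$\sum_jP_{jj}\Delta_{\{j\}}=X^TP^2X\preceq X^TPX,\qquad\sum_jP_{jj}\ge m-q.$$
Summing over groups gives $\sum_T\lambda_T\Delta_T\preceq M$ and $\sum_T\lambda_T|T|\ge|S|-q\min\{R,|S|/K\}$.

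Let $\ell_T=\operatorname{tr}(M^{-1}\Delta_T)$ and $c_T=\operatorname{tr}(M^{-1}WM^{-1}\Delta_T)$. Since $|T|\le K$, $|S|>n$ and $L>0$,
$$\sum_T\lambda_Tc_T\le g(M),\qquad\sum_T\lambda_T|T|(1-\ell_T)\ge L.$$
Hence some piece has $\ell_T<1$ and $c_T/(1-\ell_T)\le g(M)|T|/L$. For this piece, $M-\Delta_T\succ0$ and
$$(M-\Delta_T)^{-1}\preceq M^{-1}+(1-\ell_T)^{-1}M^{-1}\Delta_TM^{-1}.$$
Deleting it therefore raises $\log g$ by at most $|T|/L$.

Repeat until at most $n$ points remain. In total, at most $(|S|-n)_++K-1$ points are deleted. Adding points to reach size $n$ does not increase $g$. ∎

**Proposition S1.** *Let $\xi$ be an $\eta$-plan with $|\xi|\le n$ and $M(\xi)\succ0$, and suppose that $z=\varepsilon+3\eta<1$. There are random subdata $S^*$ of size $n$ with*
$$\Gamma:=\mathrm E\log g(M(S^*))-\log g(M(\xi))\le-\log(1-z).$$

**Proof.** Comparing power series gives $z/(1-z/2)\le-\log(1-z)$. It therefore suffices to prove $\Gamma\le z/(1-\varepsilon/2)$. In each case below, we construct $w$, obtain $S$ from Lemma S2 with $Q=0$, and apply Lemma S3. We use $\mathrm E\log g\le\log\mathrm Eg$, and the fact that a centered variable $X$ satisfies $\mathrm EX_+\le\frac12\sqrt{\operatorname{Var}X}$.

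*Case 1: $\varepsilon=4\delta$ with $\delta=\sqrt{pq/n}$.* The second term of (5) is $4p\delta^2$, so $1/p\le\delta<1/4$. Also $p/n\le\delta^2$ and $1/n\le\delta^3$. Apply Lemma S1 with $\tau=\delta$, $\theta=0$ and $\kappa=p/(2n)$. Then $\mathrm Eg(M(S))\le g(M(\xi))/(1-\delta)$, and
$$\frac{\mathrm EZ}n\le\frac pn+\eta+\frac\delta{1-\delta}+\frac\delta2\le\eta+\frac32\delta+\frac73\delta^2 .$$
The variable $|w|+Y$ has mean $|\xi|\le n$ and variance at most $2\delta n^2/p+n\le(3\delta n/2)^2$. Hence $\mathrm E(|S|-n)_+\le\mathrm EZ+3\delta n/4$.

Take $K=q/\delta$. Then $K\le\delta^2n$ and $L\ge n(1-2\delta)$, so
$$\Gamma\le\frac\delta{1-\delta}+\frac{\eta+\frac94\delta+\frac{10}3\delta^2}{1-2\delta}\le\frac{\eta+\frac{13}4\delta+\frac73\delta^2}{1-2\delta}\le\frac{\eta+4\delta}{1-2\delta}.$$

*Preparation for Cases 2 and 3.* Suppose that a nonrandom $w$ has $|w|\le n$ and $M(w)\succeq M(\xi)$, and let $d=p+qf(w)$. If more than $d(d+1)/2$ entries of $w$ are fractional, their matrices $v_{ij}v_{ij}^T$ in (S1) are linearly dependent. Move along such a dependence, in a direction that does not increase $|w|$, until an entry reaches 0 or 1. This preserves $J$, and hence $M(w)$. After repeating this step, we have $\mathrm EY^2\le d(d+1)/8\le d^2/4$. Since $\mathrm EZ\le d$, it follows that
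$$\Gamma\le(5d/4+K-1)/L.\tag{S2}$$

*Case 2: $\varepsilon=4\delta$ with $\delta=p^2q/n$.* We use the Shapley–Folkman argument (Starr, 1969). The probabilities in $\xi$ satisfy $R+p(p+1)/2$ linear equations, which fix their total in each group and the matrix $M(\xi)$. The same elimination reduces the number of positive probabilities to at most $R+p(p+1)/2$, without increasing $|\xi|$. Every group keeps a support point, so at most $p(p+1)/2$ groups keep more than one.

Let $w_i$ be the mean of the reduced $\xi_i$. Then $|w|\le n$, and $M(w)\succeq M(\xi)$ by concavity. A group with one support point is fractional only if $\eta|w_i|\ge q$. Since $p\ge2$,
$$d\le p+qp(p+1)/2+\eta n\le(\tfrac54\delta+\eta)n.$$
Take $K=3q\le\frac34\delta n$. Since $\delta<1/4$, we have $L\ge n(\frac23-\frac32\delta)\ge\frac7{12}n(1-2\delta)$. By (S2),
$$\Gamma\le\frac{12}7\cdot\frac{\frac{37}{16}\delta+\frac54\eta}{1-2\delta}\le\frac{4\delta+3\eta}{1-2\delta}.$$

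*Case 3: $\varepsilon=2(p+qR)/n$.* Let $w_i$ be the mean of $\xi_i$, and take $K=1$. Then $d\le\varepsilon n/2$ and $L\ge n(1-\varepsilon/2)$, so (S2) gives $\Gamma\le\varepsilon/(1-\varepsilon/2)$. ∎

**Proof of Theorem 1.** The upper bound is in Lemma 1. For the lower bound, we may assume $\varepsilon<1$.

In Proposition S1, take $W=I_p$ for $\Phi_A$ and $W=M(\xi)$ for $\Phi_D$. In both cases,
$$\Phi(M)/\Phi(M(\xi))\ge g(M(\xi))/g(M)\qquad\text{for all }M\succ0.$$
For $\Phi_A$ this is an identity. For $\Phi_D$ it is the arithmetic–geometric mean inequality for the eigenvalues of $M(\xi)M^{-1}$. Jensen's inequality now gives
$$\mathrm E\,\Phi(M(S^*))\ge e^{-\Gamma}\Phi(M(\xi))\ge(1-\varepsilon-3\eta)\Phi(M(\xi)).\tag{S3}$$
Apply (S3) to an optimal plan, with $\eta=0$. Some outcome is at least as good as the mean. ∎

Theorem 2 needs one more lemma. Complete graphs also serve as hard instances in Batson et al. (2012) and Nikolov et al. (2022). For each edge $\alpha=\{l,l'\}$ of the complete graph on $r\ge3$ vertices, let $z_\alpha=(\mathbf e_l+\mathbf e_{l'})/\sqrt2\in\mathbb R^r$. For a probability vector $t$ on the edges, let $G(t)=r\sum_\alpha t_\alpha z_\alpha z_\alpha^T$.

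**Lemma S4.** *If $t$ is uniform, then $G(t)\succeq e^{-3/r}I_r$. If $t$ has at most $k$ nonzero entries, then $\det G(t)\le\exp\{-r^2/(512k)\}$.*

**Proof.** For uniform $t$, the diagonal entries are 1 and the others are $1/(r-1)$. The smallest eigenvalue is $(r-2)/(r-1)\ge e^{-1/(r-2)}\ge e^{-3/r}$.

For the second claim, assume that $G=G(t)$ is nonsingular, so that $k\ge r$. Its diagonal entries $d_l$ sum to $r$, and $d_l=\sum_{l'\ne l}G_{ll'}$. Write $G=D^{1/2}(I+F)D^{1/2}$ with $D=\operatorname{diag}(d_l)$. The symmetric matrix $F$ has zero diagonal and is similar to a stochastic matrix, so its eigenvalues lie in $(-1,1]$. On this interval $\log(1+x)\le x-x^2/4$. Thus
$$\log\det G\le-\Lambda-\tfrac14\operatorname{tr}F^2,\qquad\text{where }\Lambda=\sum_l(d_l-1-\log d_l)\ge0.$$

If $\Lambda\ge r/10$, we are done. Otherwise, since $x-1-\log x\ge2x/5$ for $x\ge4$, the $d_l$ exceeding 4 sum to at most $r/4$. The off-diagonal entries $G_{ll'}$ with $d_l,d_{l'}\le4$ then sum to at least $r/2$. So the entries of $F$ sum to at least $r/8$. At most $2k$ of them are nonzero, and the Cauchy–Schwarz inequality gives $\operatorname{tr}F^2\ge r^2/(128k)$. ∎

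**Proof of Theorem 2.** Both constructions let a parameter tend to infinity. There are finitely many subdata and the criteria are continuous. Hence a bound on the limiting ratio holds for a finite parameter value after $c$ is reduced.

*(i)* Take $r=p$ and one group for each edge $\alpha$. If $p=2$, use instead two groups with $z_\alpha=\mathbf e_1,\mathbf e_2$, and define $G(t)$ by the same formula. Group $\alpha$ has $n-q$ main points with $(x,u)=(z_\alpha,\gamma\mathbf 1_q)$, and $q$ auxiliary points with $(x,u)=(0,\gamma^2\mathbf e_l)$ for $l=1,\dots,q$.

Suppose that $m\ge1$ main points of this group are selected, and let $\chi_l$ indicate whether auxiliary point $l$ is selected. By (2), the group contributes
$$\Big(\frac1m+\sum_{l=1}^q\frac{\gamma^2}{1+\gamma^4\chi_l}\Big)^{-1}z_\alpha z_\alpha^T .$$
As $\gamma\to\infty$, this tends to $mz_\alpha z_\alpha^T$ if all auxiliary points are selected, and to 0 otherwise. A group with $m=0$ contributes 0. We work in this limit.

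Let $\phi=\max_t\Phi(G(t))$. Selecting one whole group, drawn from a maximizing $t$, shows that $\widetilde B_\Phi\ge(n-q)\phi/p$. Subdata with $k$ contributing groups have $M(S)\preceq(n-kq)G(t)/p$ for some $t$ with $k$ nonzero entries. Nonsingularity requires $k\ge p\ge2$. Therefore
$$\frac{\Phi(M(S))}{\widetilde B_\Phi}\le\frac{n-kq}{n-q}\cdot\frac{\Phi(G(t))}\phi\le e^{-kq/(2n)}\,\frac{\Phi(G(t))}\phi .$$

If $k\ge p^2/3072$, this is at most $\exp\{-p^2q/(6144n)\}$. Otherwise $p>3072$ and $3/p\le p/(1024k)$. By Lemma S4 and $\Phi\le\Phi_D$, the ratio is then at most
$$\exp\Big(-\frac{kq}{2n}-\frac p{1024k}\Big)\le\exp\Big(-\sqrt{\frac{pq}{512n}}\Big).$$
Since $pq/n\le1$, part (i) follows.

*(ii)* Let $p=2r+1$, $\sigma_E^2=1$ and $\sigma_A^2=\rho$. Choose $c$ so small that $n\le cp^3$ implies $\sqrt{r^3/n}\ge192$; in particular, $r\ge3$. For each edge $\alpha$ and each $s\in\{-1,1\}^r$, create $n/(2r)$ identical groups. Each consists of the $2r$ points
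$$x=(1,\ \pm z_\alpha^T,\ s_l\mathbf e_l^T)^T,\qquad l=1,\dots,r.$$

A selection of $m\ge1$ points with mean $\bar x$ from one group contributes
$$\sum_j(x_j-\bar x)(x_j-\bar x)^T+\frac m{1+\rho m}\bar x\bar x^T.$$
Multiply the first row and column of all information matrices by $\sqrt\rho$, which does not change ratios of determinants. As $\rho\to\infty$, the contribution tends to a block diagonal matrix. Its first entry is 1, and its other block is the centered sum of squares of the last $2r$ coordinates. The last $r$ coordinates contribute trace at most $m-1$, because a sum of $m$ of the vectors $s_l\mathbf e_l$ has squared norm at least $m$.

Now let $S$ meet $k$ groups. Its limiting matrix has diagonal blocks of sizes $1$, $r$ and $r$. The first is $k$. The second is at most $(n/r)G(t)$ for some $t$ with at most $k$ nonzero entries. The third has trace at most $n-k$. By Fischer's inequality and Lemma S4, the determinant is at most
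$$k\,(n/r)^{2r}\exp\Big(-\frac{r^2}{512k}-\frac{rk}n\Big).$$

For comparison, draw $(\alpha,s)$ uniformly and select all $n$ points of that type. With $t_0$ uniform, the mean limiting matrix is
$$\operatorname{diag}\Big\{\frac n{2r},\ \frac nrG(t_0),\ \frac nr\Big(1-\frac1r\Big)I_r\Big\}.$$
Its determinant is at least $\frac n{2r}(n/r)^{2r}e^{-3}/4$.

Put $y=rk/n$. Using $y\le e^{y/2}$ and $8e^3<e^6$, the ratio of the two determinants is at most
$$8e^3y\exp\Big(-y-\frac{r^2}{512k}\Big)\le\exp\Big(6-\frac{rk}{2n}-\frac{r^2}{512k}\Big)\le\exp\Big(6-\frac1{16}\sqrt{\frac{r^3}n}\Big)\le\exp\Big(-\frac1{32}\sqrt{\frac{r^3}n}\Big).$$
Since $r\ge p/3$, its $p$th root is at most $\exp(-\sqrt{p/n}/167)$. As $p/n\le2$, part (ii) follows. ∎

**Proof of Theorem 3.** We may assume that $\tau=(pq/n)^{1/3}<1/4$. Put $\theta=1-2\tau$. Modify each $\xi_i$ so that it returns the empty set with probability $2\tau$ and otherwise draws as before. The new plan has size at most $\theta n$ and information $\bar M=\theta M(\xi)$.

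Apply Lemma S1 with this $\theta$ and $\kappa=0$, so that $\gamma=\tau$. Then apply Lemma S2 with $Q=\theta\bar M$. Every outcome satisfies $M(S)\succ\theta^2M(\xi)\succeq(1-4\tau)M(\xi)$. Moreover,
$$\mathrm E|S|\le\theta n+p+\frac{pq}{\tau^2}+\frac{\theta p}\tau\le\theta n+\frac{2pq}{\tau^2}=n.$$
Some outcome therefore has at most $n$ points, and we add points to reach size $n$. ∎

**Proof of Theorem 4.** Take an optimal plan for (3). In each group, replace the subsets of size at least $h$ by their conditional mean, carrying their total probability. The result is feasible for (6), and by concavity its information is no smaller. Hence $B'_\Phi\ge B_\Phi$.

Since $h\ge q/\eta$, every feasible point of (6) is an $\eta$-plan of size at most $n$. Steps 2–4 of Algorithm 1 are the construction in Proposition S1, with $W$ as in the proof of Theorem 1. The result follows from (S3) and Lemma 1. ∎

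## References

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186.

Atkins, J. E. and Cheng, C.-S. (1999). Optimal regression designs in the presence of random block effects. *Journal of Statistical Planning and Inference*, 77.

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Cheng, C.-S. (1995). Optimal regression designs under random block-effects models. *Statistica Sinica*, 5.

Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. *Proceedings of APPROX/RANDOM*.

Dereziński, M., Liang, F., and Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. *Proceedings of AISTATS*. arXiv:1906.04133.

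Han, H. and Fu, L. (2023). Optimal subsampling algorithm for the marginal model with large longitudinal data. arXiv:2311.08812.

Henderson, C. R. (1975). Best linear unbiased estimation and prediction under a selection model. *Biometrics*, 31.

Lau, L. C. and Zhou, H. (2022). A local search framework for experimental design. *SIAM Journal on Computing*, 51. arXiv:2010.15805.

Nikolov, A., Singh, M., and Tantipongpipat, U. (2022). Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47.

Pázman, A., Hainy, M., and Müller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. *Electronic Journal of Statistics*, 16.

Shan, J., Wang, L., and Wang, H. (2026). Optimal response-free cluster subsampling for longitudinal data under measurement constraints. *Statistica Sinica*. doi:10.5705/ss.202026.0022.

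Singh, M. and Xie, W. (2020). Approximation algorithms for D-optimal design. *Mathematics of Operations Research*, 45.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37.

Wang, H., Yang, M., and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114.

Wang, L., Elmstedt, J., Wong, W. K., and Xu, H. (2021). Orthogonal subsampling for big data linear regression. *Annals of Applied Statistics*, 15.

Watson, S. I. and Pan, Y. (2023). Evaluation of combinatorial optimisation algorithms for c-optimal experimental designs with correlated observations. *Statistics and Computing*, 33.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Zhu, J., Wang, L., and Sun, F. (2023). Group-orthogonal subsampling for hierarchical data based on linear mixed models. arXiv:2310.10052.
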